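\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\JD}{\mathrm{JD}}
\newcommand{\GS}{\mathrm{GS}}
\newenvironment{prf}{\par\textbf{Proof}.\ }{\hfill$\blacksquare$\par\medskip}

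\begin{document}
\begin{frontmatter}
\title{A short convergence and comparison proof for preconditioned multilinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the convergence and acceleration theorem of Khosravi Dehdezi and Karimi for the system $\A\x^{m-1}=\bb$, where $\A$ is a strong $\M$-tensor with unit diagonal. For preconditioning parameters in $[0,1]$, the preconditioned Jacobi, Gauss--Seidel and SOR ($0<\omega\le1$) iteration tensors have spectral radii that are below one and no larger than the unpreconditioned ones. A single entrywise inequality treats all these methods, and the only outside theorem needed is Brouwer's. The same authors also state that, for the Gauss--Seidel method, using the $s$th upper and $k$th lower diagonals together is at least as good as using either alone. We prove this for $s\le k$ and give counterexamples for every pair $s>k$.
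\end{abstract}
\end{frontmatter}

\section{Introduction}
Tensor equations arise from discretized nonlinear differential equations and from higher-order Markov chains \cite{DW,LLV1}. A basic one is the multilinear system
\begin{equation}\label{sys}
\A\x^{m-1}=\bb,\qquad
(\A\x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^{n}a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},
\end{equation}
where $\A$ is a real tensor of order $m\ge2$ and dimension $n$.

Ding and Wei in \cite{DW} showed that \eqref{sys} has exactly one positive solution if $\A$ is a strong $\M$-tensor and $\bb>\zero$. Liu et al.\ in \cite{LLV1} computed it by tensor splittings, and added preconditioning in \cite{LLV2,LLV3}. Khosravi Dehdezi and Karimi in \cite{KK} proposed a preconditioner $I+S+K$, where $S$ and $K$ come from the $s$th upper and $k$th lower diagonals of the majorization matrix of $\A$. Their main result, which is spread over several propositions, is that the preconditioned Jacobi, Gauss--Seidel and SOR splittings converge, with spectral radii no larger than the unpreconditioned ones. They treat the methods separately, using Perron vectors, Neumann series and comparison lemmas for splittings. Beik et al.\ in \cite{BNJ} analysed a general class of preconditioners taken from the majorization matrix.

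For matrices, Gunawardena et al.\ in \cite{GJS} used the first upper diagonal, and Wang and Song in \cite{WS} proved the comparison for general preconditioners $I+Q$. Song in \cite[Theorems 3.1 and 3.2]{Song} gave a proof that covers the three methods together. It decomposes the matrix products into triangular parts, derives an eigenvector identity, shows that the Perron vector is positive in the irreducible case, and reaches the reducible case by continuity. Salkuyeh et al.\ in \cite{SHB} compared different choices of $Q$ under an extra entrywise condition.

The proof given here (Theorem \ref{main}) needs no expansion of products into triangular parts, no irreducibility and no comparison theorem for splittings. We encode the inequality $\rho<\lambda$ by attaching weights to the entries of the tensor. These weights are submultiplicative, so a positive vector that certifies $\rho<\lambda$ before preconditioning still does so afterwards. This observation is our contribution; the other two ingredients are classical. The test by a positive vector is the Collatz--Wielandt principle, known for tensors from \cite{CPZ,YY,DQW}. Weighting the triangular parts is the device behind the Stein--Rosenberg theorem \cite{Varga}. It also occurs in \cite[proof of Lemma 2.8]{Song}, and it is related to the counting of upward steps by Gemignani and Poloni in \cite[Section 6]{GP}.

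Some further statements of \cite{KK} compare two different preconditioners, and not all of them are true as printed. In particular, \cite[Proposition 7]{KK} asserts that $I+S+K$ is at least as good as $I+S$ and as $I+K$ for the Gauss--Seidel method. We prove this for $s\le k$, which includes the tridiagonal case, and refute it for every pair $s>k$. We also prove or refute each statement of \cite{KK} on monotonicity in the parameters.

Section 2 contains the notation, two lemmas and the preconditioner. Section 3 proves the convergence and comparison results. Section 4 presents the counterexamples, and Section 5 concludes.

\section{Preliminaries}
Inequalities between vectors, matrices or tensors are entrywise, and $<$ is strict in every entry. We write $\zero$, $O$, $\mathcal O$ for the zero vector, matrix and tensor, $\mathbf 1$ for the all-ones vector, and $I$, $\I$ for the identity matrix and tensor. The entrywise $p$th power of $\x$ is $\x^{[p]}$.

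\begin{Definition}\cite{LLV1}
For a matrix $X$ and a tensor $\T$, put $(X\T)_{ii_2\dots i_m}=\sum_jX_{ij}\T_{ji_2\dots i_m}$. The majorization matrix of $\T$ is given by $M(\T)_{ij}=\T_{ij\dots j}$.
\end{Definition}
\begin{Definition}\cite{Qi,DQW}
A pair $(\mu,\x)\in\mathbb C\times(\mathbb C^n\setminus\{\zero\})$ is an eigenpair of $\T$ if $\T\x^{m-1}=\mu\x^{[m-1]}$, and $\rho(\T)$ is the largest such $|\mu|$. A strong $\M$-tensor is a tensor $\eta\I-\T$ with $\T\ge\mathcal O$ and $\rho(\T)<\eta$.
\end{Definition}
\begin{Definition}\cite{LLV1}
A splitting $E\I-\N$, with $E$ an invertible matrix, has the iteration tensor $E^{-1}\N$. It is regular if $E^{-1}\ge O$ and $\N\ge\mathcal O$, and convergent if $\rho(E^{-1}\N)<1$.
\end{Definition}

For $\y\ge\zero$ we abbreviate
\[\T(\y)=\T\x^{m-1},\qquad\text{where }\x=\y^{[1/(m-1)]}.\]
Then $\I(\y)=\y$, $(X\T)(\y)=X\,\T(\y)$, and $\T(c\y)=c\,\T(\y)$ for $c\ge0$. The vector $\T(\y)$ is nondecreasing in $\T$, and it is nondecreasing in $\y$ when $\T\ge\mathcal O$.

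The first lemma is a form of the Collatz--Wielandt principle. For completeness we include the usual fixed point argument (cf.\ \cite{CPZ,YY}).

\begin{lem}\label{test}
Let $E^{-1}\ge O$, $\N\ge\mathcal O$ and $\lambda>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\rho(E^{-1}\N)<\lambda$.
\item[(b)] $\N(\y)<\lambda E\y$ for some $\y>\zero$.
\item[(c)] No nonzero $\z\ge\zero$ satisfies $\N(\z)\ge\lambda E\z$.
\end{enumerate}
\end{lem}
\begin{prf}
Put $\T=E^{-1}\N$. Since $E^{-1}$ has no zero row, it preserves strict inequalities.

(a)$\Rightarrow$(b). For $0<\varepsilon\le1$, apply Brouwer's theorem on the standard simplex to the map $\y\mapsto E^{-1}(\N(\y)+\varepsilon\mathbf 1)$, normalized to have sum one. This gives $\y>\zero$ and $\mu>0$ with $\N(\y)+\varepsilon\mathbf 1=\mu E\y$. These pairs are bounded, and a limit point $(\mu_0,\y_0)$ as $\varepsilon\to0$ satisfies $\T(\y_0)=\mu_0\y_0$, so $\mu_0<\lambda$. Hence $\mu<\lambda$ for some $\varepsilon$. As $E\y>\zero$, we get $\N(\y)<\mu E\y<\lambda E\y$.

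(b)$\Rightarrow$(c). If such a $\z$ exists, scale it so that $\z\le\y$ and $z_i=y_i$ for some $i$. Then $\lambda z_i\le\T(\z)_i\le\T(\y)_i<\lambda y_i$, a contradiction.

(c)$\Rightarrow$(a). Suppose that $(\mu,\x)$ is an eigenpair of $\T$ with $|\mu|\ge\lambda$. Put $\mathbf u=|\x|^{[m-1]}$ and $\z=\T(\mathbf u)/\lambda$. The triangle inequality gives $\z\ge\mathbf u$. So $\z\ne\zero$ and $\lambda E\z=\N(\mathbf u)\le\N(\z)$, contrary to (c).
\end{prf}

The second lemma is not needed for Theorem \ref{main}. It serves only to compare two preconditioners with each other, in Sections 3.2 and 3.3.

\begin{lem}\label{max}
Let $\G,\U,\V\ge\mathcal O$, $X,Y\ge O$ and $c,t\ge1$ satisfy $(X+Y)\I\le\G$ and
\begin{equation}\label{hyp}
\U\le c\V,\qquad \G+(c-1)X\I\le t\,\U,\qquad \V+(1-1/t)X\I\le\G.
\end{equation}
Put $\T=\G+X(\U-\I)$ and $\T'=\T+Y(\V-\I)$. If $\rho(\T)<1$, then $\rho(\T')<1$.
\end{lem}
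\begin{prf}
Both tensors are nonnegative. If $\rho(\T')\ge1$, Lemma \ref{test} gives a nonzero $\z\ge\zero$ with $\z\le\T'(\z)$. Let $\y$ be the entrywise maximum of $\z$ and $\V(\z)$. Then
\[\z\le(\G-X\I-Y\I)(\z)+X\U(\z)+Y\V(\z)\le\G(\y)-X\y+X\U(\z).\]
Inserting $\U(\z)\le\U(\y)$ gives $\z\le\T(\y)$. Inserting $\U(\z)\le c\y$ instead gives $\z\le t\,\U(\y)$, and therefore
\[\T(\y)=(\G-X\I)(\y)+X\U(\y)\ge(\G-X\I)(\z)+X\z/t\ge\V(\z).\]
Thus $\T(\y)\ge\y$, and $\rho(\T)\ge1$ by Lemma \ref{test}.
\end{prf}

From now on $\A$ is a strong $\M$-tensor, normalized as in \cite{KK} so that $a_{i\dots i}=1$ for all $i$. Write $\A=\I-\B$ and $B=M(\B)$, so that $\mathcal O\le B\I\le\B$. For $1\le s,k\le n-1$, the preconditioner of \cite{KK} is $P_{\boldsymbol{\alpha\beta}}(s,k)=I+S+K$, where
\[S_{i,i+s}=\alpha_iB_{i,i+s},\qquad K_{j,j-k}=\beta_jB_{j,j-k},\qquad \alpha_i,\beta_j\in[0,1],\]
and all other entries of $S$ and $K$ vanish. More generally, we allow any $P=I+Q$ with $O\le Q\le B$. Then
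\begin{equation}\label{CQ}
P\A=\I-\C_Q,\qquad \C_Q=(\B-Q\I)+Q\B\ge\mathcal O.
\end{equation}
The choice $Q=O$ gives the original system, with $\C_O=\B$.

\begin{prop}\label{strong}
Let $O\le Q\le B$. There is $\y>\zero$ with $\C_Q(\y)\le\B(\y)<\y$. Moreover, $P\A$ is a strong $\M$-tensor, and $P\A\x^{m-1}=P\bb$ has the same solutions as \eqref{sys}.
\end{prop}
\begin{prf}
We use a positive vector, as in \cite{KK}. Lemma \ref{test} with $E=I$ gives $\y>\zero$ with $\A(\y)>\zero$. Hence $\C_Q(\y)=\B(\y)-Q\A(\y)\le\B(\y)<\y$, and $\rho(\C_Q)<1$ by the same lemma. Also $Q\y\le\B(\y)<\y$, so $\rho(Q)<1$ and $P$ is invertible.
\end{prf}

In particular, for $\bb>\zero$ the two systems share the unique positive solution found in \cite{DW}.

\section{Preconditioned schemes of Jacobi, Gauss--Seidel and SOR type}
\subsection{\textbf{The three types of scheme with the preconditioner $I+Q$}}
Let $D$ and $L$ be the diagonal and strictly lower triangular parts of $M(\C_Q)$, and write $\C_Q=(D+L)\I+\F$. We study the following splittings $P\A=E\I-\N$:
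\[
\begin{array}{l|l|l|l}
\text{scheme}&E&\N&\rho(E^{-1}\N)\\ \hline
\text{Jacobi}&I&\C_Q&\rho_{\J}(Q)\\
\text{Jacobi, updated diagonal}&I-D&L\I+\F&\rho_{\JD}(Q)\\
\text{SOR},\ 0<\omega\le1&\frac1\omega(I-D)-L&(\frac1\omega-1)(I-D)\I+\F&\rho_{\omega}(Q)
\end{array}
\]
The Gauss--Seidel scheme is SOR with $\omega=1$, and its radius is denoted by $\rho_{\GS}(Q)$.

Proposition \ref{strong} gives $D\y<\y$. So each $E$ is lower triangular, with positive diagonal and nonpositive entries elsewhere, and $E^{-1}\ge O$ by forward substitution. Since also $\N\ge\mathcal O$, all these splittings are regular.

\begin{rem}
These are the splittings of \cite{KK}. For $Q=S+K,\ S,\ K$, the Jacobi scheme gives their $\E_2,\E_3,\E_4$, and the Gauss--Seidel scheme gives their $\M_2,\M_3,\M_4$. For $s=k=1$ and $Q=S+K$, the updated diagonal gives $\E_5$, and $\M_5=\M_2$. Their SOR scheme has $Q=S+K$. For $\E_1$ and $\M_1$ the factor $P$ cancels from the iteration tensor, so the radii are $\rho_{\J}(O)$ and $\rho_{\GS}(O)$.
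\end{rem}

\begin{thm}\label{main}
Let $\A=\I-\B$ be a strong $\M$-tensor with unit diagonal, and let $O\le Q\le M(\B)$.
\begin{enumerate}
\item For each scheme $*$ above, $\rho_*(Q)\le\rho_*(O)<1$.
\item $\rho_{\GS}(Q)\le\rho_{\JD}(Q)\le\rho_{\J}(Q)$, and $\rho_{\omega_2}(Q)\le\rho_{\omega_1}(Q)$ for $0<\omega_1\le\omega_2\le1$.
\end{enumerate}
\end{thm}
\begin{prf}
Write a position in a tensor as $(i,\nu)$, with $\nu=(i_2,\dots,i_m)$. Give it type $0$ if $\nu=(i,\dots,i)$, type $1$ if $\nu=(l,\dots,l)$ with $l<i$, and type $2$ otherwise. For $w=(w_0,w_1,w_2)$, let $\T^w$ be $\T$ with each entry of type $r$ multiplied by $w_r$. Matrices are the case $m=2$, and $(Q\I)^w=Q^w\I$.

Fix $0<\lambda\le1$. Substituting $E$ and $\N$ gives, when $\sigma>0$,
\begin{equation}\label{pencil}
\lambda E\I-\N=\sigma(\I-\C_Q^w),\qquad
\begin{array}{l|l|l}
&\sigma&w\\ \hline
\J&\lambda&(1/\lambda,\,1/\lambda,\,1/\lambda)\\
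\JD&\lambda&(1,\,1/\lambda,\,1/\lambda)\\
\text{SOR}&1-(1-\lambda)/\omega&(1,\,\lambda/\sigma,\,1/\sigma)
\end{array}
\end{equation}
For SOR the left side is $\sigma(I-D)\I-\lambda L\I-\F$, which is nonpositive if $\sigma\le0$. Lemma \ref{test} therefore yields
\begin{equation}\label{crit}
\rho_*(Q)<\lambda\quad\Longleftrightarrow\quad\sigma>0\ \text{ and }\ \C_Q^w(\y)<\y\ \text{ for some }\y>\zero.
\end{equation}
Neither $\sigma$ nor $w$ depends on $Q$. When $\sigma>0$ we have $1\le w_0\le w_1\le w_2$, because $\sigma\le\lambda\le1$.

1. For $\lambda=1$ we have $\sigma=1$ and $w=(1,1,1)$, so all the radii are below $1$ by Proposition \ref{strong}.

The type of $(i,\nu)$ is at most the larger of the types of $(i,j)$ and $(j,\nu)$, since $=$ and $\le$ are transitive. Its weight is therefore at most the product of their weights, and so
\begin{equation}\label{key}
(Q\B)^w\le Q^w\B^w.
\end{equation}
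Let $\rho_*(O)<\lambda\le1$. By \eqref{crit}, $\sigma>0$ and $\B^w(\y)<\y$ for some $\y>\zero$. For the same $\y$, \eqref{CQ} and \eqref{key} give
\[\C_Q^w(\y)\le\B^w(\y)-Q^w\bigl(\y-\B^w(\y)\bigr)\le\B^w(\y)<\y.\]
Hence $\rho_*(Q)<\lambda$. Now let $\lambda$ decrease to $\rho_*(O)$.

2. The Gauss--Seidel weights are $(1,1,1/\lambda)$, so no weight increases from $\J$ to $\JD$ to $\GS$. When $\omega$ increases, $\sigma$ does not decrease, and again no weight increases. Each of these changes preserves the right side of \eqref{crit}.
\end{prf}

\begin{rem}
Proposition \ref{strong} and Theorem \ref{main} contain Propositions 1--4, 6, 9, 10, 12, 14 and 15 of \cite{KK}, where the Gauss--Seidel splitting in Proposition 10 is $\M_2-\N_2$. They also contain Proposition 7, except for the first inequality in each of its parts 2 and 3, which is treated in Section 3.3. The side conditions (7) and (9)--(11) of \cite{KK}, the positivity assumptions in its Proposition 12, and the irreducibility given by its Proposition 11 are not needed.
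\end{rem}

\subsection{\textbf{The Jacobi type scheme with two preconditioners}}
For the Jacobi and Gauss--Seidel schemes $\sigma=\lambda$. So \eqref{crit} and Lemma \ref{test} say that $\rho_*(Q)<\lambda$ exactly when $\rho(\C_Q^w)<1$. To prove $\rho_*(Q')\le\rho_*(Q)$, it is thus enough to apply Lemma \ref{max} with $\T=\C_Q^w$ and $\T'=\C_{Q'}^w$ for each $\lambda\in(0,1]$. We always take $t=1/\lambda$.

\begin{prop}\label{jac}
Let $\A$ be as in Theorem \ref{main}. If $O\le Q\le Q'\le B$, then $\rho_{\J}(Q')\le\rho_{\J}(Q)$.
\end{prop}
\begin{prf}
Take $\G=t\B$, $\U=\V=\B$, $X=tQ$, $Y=t(Q'-Q)$ and $c=1$. The hypotheses of Lemma \ref{max} follow from $Q\I\le Q'\I\le\B$.
\end{prf}

\subsection{\textbf{The Gauss--Seidel type scheme with the preconditioner $P_{\boldsymbol{\alpha\beta}}(s,k)$}}
\begin{prop}\label{gs}
Let $\A$ be as in Theorem \ref{main}, and let $S$ and $K$ be as in Section 2.
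\begin{enumerate}
\item If $S\le S'\le B$ and $S'$ is supported on the $s$th upper diagonal, then $\rho_{\GS}(S')\le\rho_{\GS}(S)$.
\item If $s\le k$, then $\rho_{\GS}(S+K)\le\min\{\rho_{\GS}(S),\rho_{\GS}(K)\}$.
\end{enumerate}
\end{prop}
\begin{prf}
Here $w=(1,1,t)$. For an integer $d$, form $\B_d$ from $\B$ by multiplying by $t$ every entry except those at the positions $(j,l,\dots,l)$ with $l\le j+d$. Then $\B_0=\B^w$ and
\begin{equation}\label{chain}
\B\le\B_k\le\B_0\le\B_{-s}\le t\B.
\end{equation}
Row $i$ of $S\B$ is a multiple of row $i+s$ of $\B$, so $(S\B)^w=S\B_{-s}$. Likewise $(K\B)^w=K\B_k$. With $\HH=\B_{-s}/t\le\B$ we obtain
\[\C_{S+K}^w=\B_0+tS(\HH-\I)+K(\B_k-\I).\]
Apply Lemma \ref{max} with $\G=\B_0$ and the following data:
\[
\begin{array}{cc|ccccc}
Q&Q'&X&\U&Y&\V&c\\ \hline
S&S'&tS&\HH&t(S'-S)&\HH&1\\
S&S+K&tS&\HH&K&\B_k&1\\
K&S+K&K&\B_k&tS&\HH&t
\end{array}
\]
In each row $(X+Y)\I=(Q'\I)^w\le\G$. The chain \eqref{chain} gives the first inequality of \eqref{hyp} in every row, and the second in rows 1 and 2. The remaining inequalities follow from \eqref{chain} and
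\[
\begin{array}{ll}
\text{row 1:}&\B+(t-1)S\I\le\B_0,\\
\text{row 2:}&\B_k+(t-1)S\I\le\B_0,\\
\text{row 3:}&\B_0+(t-1)K\I\le t\B,\qquad \B_{-s}+(t-1)K\I\le t\B.
\end{array}
\]
Off the support of the added term, each of these is part of \eqref{chain}. On that support, the entry of $\B$ has the factor $1$ in the first term and the factor $t$ on the right, so the inequality follows from $S,K\le B$. The assumption $s\le k$ is used only to get the factor $1$ in $\B_k$ and in $\B_{-s}$.
\end{prf}

\begin{rem}
Propositions \ref{jac} and \ref{gs} give parts 2--4 of Proposition 5 and part 3 of Proposition 8 in \cite{KK}, and complete its Proposition 7 for $s\le k$. Part 1 of its Propositions 5 and 8 holds with equality, since those radii do not depend on the parameters. The remaining comparisons in \cite{KK} are false as stated, as the next section shows.
\end{rem}

\section{Numerical Examples}
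All values in this section are exact. We take $\B=B\I$, of any order $m\ge2$. Since $T\I$ has the same eigenvalues as the matrix $T$, we may compute with $C=B-Q+QB$. Let $e_{ij}$ denote the matrix units.

In each example the directed graph of $C$ has, apart from loops, a single cycle $\Gamma$. Expanding the determinant of $\lambda E-M(\N)$ then gives
\begin{equation}\label{cycle}
\rho_*(Q)^q=\pi,\qquad \pi=\prod_{(i,j)\in\Gamma}\frac{C_{ij}}{1-C_{ii}}.
\end{equation}
Here $q$ is the number of arcs of $\Gamma$ with $i<j$ for $*=\GS$, and the length of $\Gamma$ for $*=\JD$.

\medskip\noindent
\textbf{Example 1.} Let $s>k$, $n\ge s+2$, $p=k+1$ and $r=s+1$, so that $1<p<r$. Take
\[B=\tfrac12(e_{p1}+e_{1r}+e_{r,r+1}+e_{r+1,p}),\qquad S=\tfrac12e_{1r},\qquad K=\tfrac12e_{p1}.\]
\textbf{Example 2.} Let $s>k$, $n\ge s+1$, $r=s+1$ and $p=r-k$, so that $1<p<r$. Take
\[B=\tfrac15e_{1r}+\tfrac12e_{r1}+\tfrac12e_{rp}+e_{pr},\qquad S=\tfrac15e_{1r},\qquad K=\tfrac12e_{rp}.\]
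\textbf{Example 3.} Let $n=5$ and $s=k=2$. Take
\[B=\tfrac12(e_{53}+e_{31}+e_{12}+e_{25}),\qquad K=\tfrac12e_{31},\qquad K'=K+\tfrac12e_{53}.\]
\textbf{Example 4.} Let $n=3$ and $s=k=1$. Take
\[B=\tfrac15e_{12}+\tfrac12e_{21}+\tfrac12e_{23}+e_{32},\qquad S=\tfrac12e_{23},\qquad S'=S+\tfrac15e_{12}.\]

We have $\rho(B)=1/2$ in Examples 1 and 3, and $\rho(B)=\sqrt{3/5}$ in Examples 2 and 4. So $\A$ is a strong $\M$-tensor in each case. Table \ref{T1} lists the radii given by \eqref{cycle}.

\begin{table}[ht]
\caption{Exact spectral radii for Examples 1--4.}\label{T1}
\begin{center}
\begin{tabular}{|c|c|c|l|c|c|c|}
\hline
Example&Scheme&$Q$&$\Gamma$&$\pi$&$q$&$\rho_*(Q)$\\ \hline
1&GS&$S$&$1\to r+1\to p\to1$&$1/16$&1&$1/16$\\
&&$S+K$&$p\to r\to r+1\to p$&$1/16$&2&$1/4$\\ \hline
2&GS&$K$&$1\to r\to1$&$1/5$&1&$1/5$\\
&&$S+K$&$1\to p\to r\to1$&$1/9$&2&$1/3$\\ \hline
3&GS&$K$&$2\to5\to3\to2$&$1/16$&1&$1/16$\\
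&&$K'$&$1\to2\to5\to1$&$1/16$&2&$1/4$\\ \hline
4&JD&$S$&$1\to2\to1$&$1/5$&2&$5^{-1/2}$\\
&&$S'$&$1\to3\to2\to1$&$1/9$&3&$9^{-1/3}$\\ \hline
\end{tabular}
\end{center}
\end{table}

In every example the larger $Q$ has the strictly larger radius; in Example 4 this is $9^2<5^3$. Examples 1 and 2 show that both comparisons in part 2 of Proposition \ref{gs} can fail for every pair $s>k$. These are the first inequalities in parts 2 and 3 of \cite[Proposition 7]{KK}. Example 3 refutes parts 2 and 4 of Proposition 8 in \cite{KK} and, for $\omega$ equal or close to $1$, its Proposition 13. Example 4 refutes part 5 of its Proposition 5.

The side conditions in \cite{KK} do not rescue these statements. Replace each zero off-diagonal entry of $B$ and each zero parameter by a small $\varepsilon>0$. The strict inequalities persist by continuity. Examples 1 and 2 with $(n,s,k)=(4,2,1)$ then satisfy condition (9) of \cite{KK}. Example 3 satisfies its condition (11) and the assumptions of its Proposition 11, and Example 4 satisfies its condition (7).

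\section{Concluding remarks}
For a strong $\M$-tensor with unit diagonal, $O\le Q\le B$ and $0<\omega\le1$, the convergence and acceleration results for the Jacobi, Gauss--Seidel and SOR schemes all follow from a positive test vector and the inequality $(Q\B)^w\le Q^w\B^w$. Such a preconditioner never increases the spectral radius over that of the original scheme, although a larger $Q$ can be worse than a smaller one. For the Gauss--Seidel scheme, combining the two diagonals is guaranteed to be at least as good as using either one, in every dimension, exactly when $s\le k$.

\end{document}
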